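\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large A short proof of the near optimality of the Orthogonal Greedy
Algorithm for $M$-coherent dictionaries.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Livshitz's inequality
$\|f_{2m}\|\le 3\sigma_m(f)$, $m\le 1/(20M)$, for the Orthogonal Greedy
Algorithm and an $M$-coherent dictionary. In the same range the proof
yields the stronger bound $\|f_m\|\le\sqrt2\,\sigma_m(f)$.
\end{abstract}

\section{Introduction.}

This note compares the error of the Orthogonal Greedy Algorithm, also
known as Orthogonal Matching Pursuit, with the error of best $m$-term
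approximation when the dictionary has small coherence.

Let $H$ be a real Hilbert space. A {\it dictionary} is a set $\D\subset H$
of unit vectors whose linear span is dense in $H$. It is
{\it $M$-coherent} if
\begin{equation}\label{coh}
\sup\{|\ip{\phi}{\psi}|:\ \phi,\psi\in\D,\ \phi\ne\psi\}=M.
\end{equation}

{\sc Orthogonal Greedy Algorithm (OGA).} {\it Start from $f_0:=f\in H$.
At step $n\ge1$ choose an element $g_n\in\D$ that maximizes
$|\ip{f_{n-1}}{g}|$ over $g\in\D$, and put}
\[
f_n:=f-\Proj_{\spn(g_1,\ldots,g_n)}(f).
\]
As usual, the maximizers are assumed to exist, and ties are broken
arbitrarily. The spans are nested, so $\|f_n\|$ is nonincreasing.

A {\it Lebesgue type inequality} bounds the residual in terms of
\[
\sigma_m(f):=\inf\{\|f-p\|:\ p\in\spn S,\ S\subset\D,\ \#S\le m\}.
\]
In the three theorems quoted below, $\D$ is any $M$-coherent dictionary
and $f$ is any element of $H$. They are not used in our proof.

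Gilbert, Muthukrishnan and Strauss \cite{GMS} obtained such an inequality
with the factor $8m^{1/2}$. Tropp \cite{Tr} sharpened it as follows (see
also \cite{DET}).

\medskip
{\bf Theorem A.} {\it If $1\le m\le 1/(3M)$, then
$\|f_m\|\le(1+6m)^{1/2}\sigma_m(f)$.}
\medskip

Donoho, Elad and Temlyakov \cite{DET1} made the factor constant by running
about $m\log m$ steps, for $m\le 1/(20M^{2/3})$. Temlyakov and Zheltov
\cite{TZh} widened the range; we quote their result as it is stated in
\cite{L}.

\medskip
{\bf Theorem B.} {\it If $m2^{\sqrt{2\log m}}\le 1/(26M)$, then
$\|f_{m\lfloor 2^{\sqrt{\log m}}\rfloor}\|\le3\sigma_m(f)$.}
\medskip

Livshitz \cite{L} reached a range of order $1/M$ with only $2m$ steps.

\medskip
{\bf Theorem C.} {\it If $1\le m\le 1/(20M)$, then
$\|f_{2m}\|\le3\sigma_m(f)$.}
\medskip

His proof uses eleven lemmas to follow how the coefficients and the
components of the residual change from step to step. A version for the
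Orthogonal Super Greedy Algorithm, with improved constants, appears in
\cite{SCYZX}. Another approach, which needs only the restricted isometry
property, is due to Zhang \cite{Z} and was simplified by Cohen, Dahmen and
DeVore \cite{CDD}. It gives $\|f_{Am}\|\le C\sigma_m(f)$ with absolute
constants $A$ and $C$. The versions discussed in \cite{CDD} have $A\ge12$,
so they do not contain Theorem~C.

We prove Theorem~C in the following stronger form.

\begin{theorem}\label{main}
Let $\D$ be an $M$-coherent dictionary, let $m\ge1$, and suppose that
$\delta:=2mM<1/2$. Then for every $f\in H$
\begin{equation}\label{result}
\|f_m\|^2\le\frac{1+\delta}{(1-\delta)(1-2\delta)^2}\,\sigma_m(f)^2.
\end{equation}
In particular,
\[
\|f_{2m}\|\le\|f_m\|\le\sqrt2\,\sigma_m(f)
\quad\mbox{for all}\quad 1\le m\le\frac1{20M}.
\]
\end{theorem}

Thus no extra steps are needed, and the factor tends to $1$ as $mM\to0$.
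We are not aware of an earlier bound for the OGA in this range with exactly
$m$ steps and a constant factor.

The idea is to expand $f$ only once, after the algorithm has run, over the
selected elements together with those of a competing $m$-term approximant.
The remainder is orthogonal to all these elements, so it affects no
comparison between them. Moreover, the coefficient of an element does not
change until that element is selected. Hence the OGA picks nearly largest
coefficients of one fixed expansion, and no error accumulates over the
steps.

The other ingredients are known. Lemma~\ref{gram} is standard (see
\cite{DET1}, \cite{L}). Comparing inner products with the largest
coefficient is the usual device in proofs of sparse recovery under
coherence \cite{Tr}, \cite{DET}. Counting the selected elements outside
the competing set is also part of \cite{L}. The exchange of missed
coefficients for selected ones in Section~\ref{final} is the classical
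argument for the thresholding algorithm with respect to a basis, as in
Konyagin and Temlyakov \cite{KT}.

\section{Preliminary lemma.}

\begin{lemma}\label{gram}
Let $\Lambda\subset\D$, $\#\Lambda\le2m$, and
$h=\sum_{\phi\in\Lambda}b_\phi\phi$. Then
\begin{equation}\label{sup}
|\ip{h}{\psi}-b_\psi|\le\delta\max_{\phi\in\Lambda}|b_\phi|,
\qquad\psi\in\Lambda,
\end{equation}
\begin{equation}\label{ltwo}
(1-\delta)\sum_{\phi\in\Lambda}b_\phi^2\le\|h\|^2\le
(1+\delta)\sum_{\phi\in\Lambda}b_\phi^2.
\end{equation}
\end{lemma}

\begin{proof}
Expand $\ip{h}{\psi}$ and $\ip{h}{h}$, and bound the off-diagonal terms by
(\ref{coh}):
\[
|\ip{h}{\psi}-b_\psi|\le M\sum|b_\phi|\le2mM\max|b_\phi|,
\]
\[
\Bigl|\|h\|^2-\sum b_\phi^2\Bigr|\le M\Bigl(\sum|b_\phi|\Bigr)^2
\le2mM\sum b_\phi^2.
\]
The last step is the Cauchy--Schwarz inequality.
\end{proof}

\section{Notations.}

We may assume that $f_m\ne0$. Then for $n\le m$ we have $f_{n-1}\ne0$, and
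so $\ip{f_{n-1}}{g_n}\ne0$ because $\spn\D$ is dense. Since $f_{n-1}$ is
orthogonal to $g_1,\ldots,g_{n-1}$, the elements $g_1,\ldots,g_m$ are
distinct.

Fix any $S\subset\D$ with $\#S\le m$ and any $p\in\spn S$. Put
\[
T:=\{g_1,\ldots,g_m\},\qquad\Lambda:=S\cup T,\qquad k:=\#(S\setminus T).
\]
Since $\#S\le m=\#T$, we have $\#\Lambda\le2m$ and
$\#(T\setminus S)\ge k$. Projecting $f$ onto $\spn\Lambda$, write
\begin{equation}\label{expansion}
f=w+\sum_{\phi\in\Lambda}c_\phi\phi,\qquad w\perp\Lambda.
\end{equation}
Let $t:=\max_{\phi\in S\setminus T}|c_\phi|$, with $t:=0$ if $k=0$.

\section{Main lemma.}

\begin{lemma}\label{large}
For $1\le n\le m$ we have $|c_{g_n}|\ge(1-2\delta)t$.
\end{lemma}

\begin{proof}
The residual $f_{n-1}$ differs from $f$ by a linear combination of
$g_1,\ldots,g_{n-1}$. Hence, by (\ref{expansion}),
\[
f_{n-1}=w+\sum_{\phi\in\Lambda}b_\phi\phi,\quad\mbox{where }
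b_\phi=c_\phi\mbox{ for }\phi\notin\{g_1,\ldots,g_{n-1}\}.
\]
In particular, $b_{g_n}=c_{g_n}$ and
$B:=\max_{\phi\in\Lambda}|b_\phi|\ge t$. Take $\psi\in\Lambda$ with
$|b_\psi|=B$. As $w\perp\Lambda$, inequality (\ref{sup}) and the greedy
choice of $g_n$ give
\[
|c_{g_n}|+\delta B\ge|\ip{f_{n-1}}{g_n}|\ge|\ip{f_{n-1}}{\psi}|
\ge B-\delta B.
\]
Therefore $|c_{g_n}|\ge(1-2\delta)B\ge(1-2\delta)t$.
\end{proof}

\section{Proof of Theorem \ref{main}.}\label{final}

The number $\|f_m\|$ is the distance from $f$ to $\spn T$. So, by
(\ref{expansion}) and (\ref{ltwo}),
\[
\|f_m\|^2\le\Bigl\|f-\sum_{\phi\in T}c_\phi\phi\Bigr\|^2
=\|w\|^2+\Bigl\|\sum_{\phi\in S\setminus T}c_\phi\phi\Bigr\|^2
\le\|w\|^2+(1+\delta)kt^2.
\]
Subtracting $p$ from (\ref{expansion}) changes neither $w$ nor the
coefficients on $T\setminus S$, a set of at least $k$ elements. So, by
(\ref{ltwo}) and Lemma~\ref{large},
\[
\|f-p\|^2\ge\|w\|^2+(1-\delta)\sum_{\phi\in T\setminus S}c_\phi^2
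\ge\|w\|^2+(1-\delta)(1-2\delta)^2kt^2.
\]
The factor in (\ref{result}) is at least $1$, so these two estimates give
\[
\|f_m\|^2\le\frac{1+\delta}{(1-\delta)(1-2\delta)^2}\,\|f-p\|^2.
\]
Taking the infimum over $S$ and $p$ proves (\ref{result}). If
$m\le1/(20M)$, then $\delta\le0.1$ and the factor is at most
$1.1/(0.9\cdot0.64)<2$. Hence
$\|f_{2m}\|\le\|f_m\|\le\sqrt2\,\sigma_m(f)\le3\sigma_m(f)$. $\square$

\end{document}
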